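# Path Functionals in Persona-Trained Monte Carlo: Sharp Stability Bounds for Crashes, Drawdowns, and Nested Extrema

Claude

*Autonomous unpublished manuscript*

## Abstract

Persona-Trained Monte Carlo (PTMC) simulates $K$ softmax trading bots for $T$ steps and averages a functional of the market path. Ishbulatov (2026) bounds the effect of input error by a multiple of $KT$. Under a Doeblin condition with constant $\alpha$, that paper removes the horizon for terminal values and time averages, and leaves the corresponding statement for path suprema open.

We determine that statement, with matching upper and lower bounds. If each logit is wrong by at most $\varepsilon$, the worst-case error at long horizons has order $\min\{1,\varepsilon\sqrt{K/\alpha}\,\Gamma\}$. Here $\Gamma=\log(\alpha T)$ for crash probabilities and maximum drawdown, $\Gamma=\log^2T$ for drawdown duration, and $\Gamma=\log^dT$ for $d$ nested maxima and minima. Suprema over $r$-tuples of times interpolate between $\log(\alpha T)$ and the value $\sqrt{\alpha T}$ for arbitrary functionals. Thus no horizon-uniform bound exists, but the horizon dependence improves exponentially.

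The upper bounds follow from a two-sided theorem that applies to every bounded path functional. Up to a factor $\sqrt{\log T}$ and a constant factor in the mixing time, its worst-case sensitivity is governed by the degree-one Fourier weight of the functions obtained by splicing two paths together.

**Source paper.** The model and the question come from Ishbulatov (2026), arXiv:2607.04627. The proofs below do not depend on its results.

## 1. Introduction

A market simulator is often run to estimate an extreme: whether the price crashes, how far it falls, or how long it takes to recover. Its inputs are estimated, so one needs to know how much these outputs move when the inputs move.

Theorem 3 of Ishbulatov (2026) bounds the movement by a multiple of $KT$ times the input error. Theorem 4 there replaces $T$ by $1/\alpha$, but only for functionals whose means are determined by one-time marginals. The source remarks that running maxima need further structure, and its third open problem asks for the right statement. We answer in three parts.

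*First, how does the error in a crash probability grow with the horizon?* If policy error is measured in total variation, the factor $KT$ cannot be improved, even for independent states (Proposition 2). The softmax architecture, however, turns persona error into uniform error in the logits. For that kind of error, the exact factor is $\sqrt{K/\alpha}\,\log(\alpha T)$ (Theorem 3). Accuracy $\varepsilon$ therefore supports horizons exponential in $1/(\varepsilon\sqrt{K/\alpha})$, where the source's bound stops at $1/(K\varepsilon)$.

*Second, do all extremal statistics behave alike?* They do not. The depth of the worst drawdown costs one logarithm, and the duration of the longest drawdown costs two. Each further alternation of maximum and minimum costs one more. Theorem 3 also gives exact orders for order statistics and for suprema over $r$-tuples of times, uniformly in the parameters.

*Third, what decides the answer for an arbitrary functional?* Take two paths, cut time into blocks, and let a fair coin choose which path to follow in each block. The functional becomes a function of the coins. We call the largest possible sum of its absolute degree-one Fourier coefficients the *splice index*. Theorem 1 shows that this index bounds the sensitivity in every mixing market, and that some mixing market nearly attains the bound.

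**What is proved, and what is not.**

- (a) *Upper bounds* hold on general state spaces, without reversibility or stationarity. Under uniform mixing, only the reference market is assumed to mix.
- (b) *Lower bounds* use explicit finite-state simulators in the source's model class. They are not models of a price–time-priority book.
- (c) *Mixing remains a hypothesis.* We do not verify it for a realistic book, and we do not optimize constants.

**Positioning.** Lemmas 1 and 2 are standard, and the Boolean estimates behind Lemma 3 are classical. The contribution is the splicing construction of Proposition 1, which transfers such estimates to Markov chains, together with Theorems 1–3.

## 2. Related work

**Perturbation of Markov chains.** Mitrophanov (2005) and Rudolf and Schweizer (2018) control marginal and stationary laws. O'Cinneide (1993) and Solan and Vieille (2003) treat relative perturbations of finite chains, with constants that depend on the number of states. Closest to our question, Johndrow and Mattingly (2017, Theorem 7) treat functionals of the path up to a stopping time $\tau$. Their bound is the one-step total-variation error times $\mathbb E\tau$, so it is linear in the horizon.

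**Information bounds.** Likelihood-ratio differentiation (Glynn, 1990) and path-space information inequalities (Dupuis et al., 2016) give growth $\sqrt T$ for arbitrary bounded functionals. Foster et al. (2024) analyse behavioral cloning through the Hellinger distance between trajectory laws. Dupuis et al. (2020) sharpen information bounds for rare events. Our events may have probability $1/2$, and our bounds remain informative when the two path laws are almost singular.

**Extremes.** In classical queueing examples, the maximum up to time $T$ lies near $c\log T$ with a model-dependent $c$ (Iglehart, 1972; see Rootzén, 1988, for Markov chains). This already suggests that a logarithmic loss can occur for running maxima. Those limit theorems do not give a perturbation bound uniform over chains.

**The coin problem.** Distinguishing slightly biased independent coins is closely tied to degree-one Fourier weight (Agrawal, 2020). For bounded-depth circuits, the upper bounds rest on Håstad (1986); see Boppana (1997) and Cohen et al. (2014). Matching constructions go back to Ajtai and Ben-Or (1984), O'Donnell and Wimmer (2007), and Amano (2009). We borrow their amplification idea, as well as hashing from approximate counting (Stockmeyer, 1983). Our reduction combines two-copy symmetrization with blocking of mixing sequences (Yu, 1994). Koehler et al. (2023) extend other influence inequalities to dependent measures.

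## 3. Formal setup

### 3.1 The simulator and its perturbation

The state space $\mathcal S$ is Polish, the action set $\mathcal A$ is finite, and $s_0$ is fixed. At step $t$, the $K$ bots draw actions $a_t^{(1)},\dots,a_t^{(K)}$ independently given $s_{t-1}$. Then
$$s_t=\Psi(s_{t-1},a_t,\xi_t),$$
where $\Psi$ is measurable and the exogenous shocks $\xi_t$ are i.i.d.

We record a measurable observable $x_t=\varphi(s_t)$ in a Polish space $E$. It may be the price or the whole state. A *functional* is a Borel map $F:E^T\to[0,1]$, evaluated at $X=(x_1,\dots,x_T)$.

The persona population is fixed except in Corollary 2.1. We assume the following throughout, except in Proposition 2, which changes the measure of policy error.

- **(S)** *(Logit error.)* Bot $i$ plays $\mathrm{softmax}(f_i(s))$ in the reference market and $\mathrm{softmax}(f_i(s)+\delta_i(s))$ in the perturbed market. The logits are measurable, and $e_i:=\sup_s\|\delta_i(s)\|_\infty<\infty$.

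For $u\in[0,1]$, let $P_u$ and $\mathbb E_u$ be the kernel and expectation under the logits $f_i+u\delta_i$. Write
$$\sigma=\Big(\sum_{i=1}^Ke_i^2\Big)^{1/2},\qquad \mu(u)=\mathbb E_uF(X),\qquad \Delta=|\mu(1)-\mu(0)|.$$
The letter $C$ denotes an absolute constant, and $\asymp$ denotes equality up to constant factors.

### 3.2 The score

For fixed $u$, define
$$h_t=\sum_{i=1}^K\Big(\delta_i(s_{t-1})(a_t^{(i)})-\mathbb E_u\big[\delta_i(s_{t-1})(a_t^{(i)})\mid s_{t-1}\big]\Big).$$
Call $H$ *sub-Gaussian with proxy $V$* if $\mathbb Ee^{\gamma H}\le e^{\gamma^2V/2}$ for all real $\gamma$. Such a variable has mean zero and satisfies
$$\mathbb EH^2\le V,\qquad \mathbb P(|H|>v)\le2e^{-v^2/(2V)},\qquad \mathbb EH^4\le16V^2.\tag{1}$$

**Lemma 1 (Score identity).** *We have $\mu'(u)=\mathbb E_u[F\sum_{t=1}^Th_t]$. From any starting state, the sum of $n$ consecutive scores is sub-Gaussian with proxy $n\sigma^2$. In particular,*
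$$\Delta\le\tfrac12\sigma\sqrt T.\tag{2}$$

*Proof.* Given the shocks, the expectation of $F$ is a finite sum over action sequences. The logarithmic derivative of the probability of a sequence is $\sum_th_t$. This is bounded, so we may differentiate under the expectation over shocks.

Given the past, the $K$ terms of $h_t$ are independent and centered, and the $i$th lies in an interval of length $2e_i$. Hoeffding's lemma and iterated conditioning give the proxy. Finally, replace $F$ by $F-\frac12$ in the identity and apply Cauchy–Schwarz to obtain (2). ∎

### 3.3 Mixing

We use two conditions on the reference market.

- **(D)** *(Doeblin.)* There is a probability measure $\nu$ with $P_0(s,\cdot)\ge\alpha\nu(\cdot)$ for all $s$.
- **(M)** *(Mixing time $m$.)* $\sup_{s,s'}d_{\rm TV}(P_0^m(s,\cdot),P_0^m(s',\cdot))\le\frac12$.

Condition (D), imposed for every population, is the source's assumption (A4). It implies (M) with $m=\lceil1/\alpha\rceil$. Our most general bound needs only the averaged coefficient
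$$\beta(n)=\sup_{u\in[0,1]}\ \sup_{t\ge0}\ \mathbb E_u\,d_{\rm TV}\big(P_u^n(s_t,\cdot),\mathrm{Law}_u(s_{t+n})\big).$$

**Lemma 2 (Mixing survives the perturbation).** *If (M) holds and $\sigma\sqrt m\le\frac14$, then $\beta(jm)\le(3/4)^j$ for every integer $j\ge1$.*

*Proof.* Apply (2) over $m$ steps from any state $s$. It gives $d_{\rm TV}(P_u^m(s,\cdot),P_0^m(s,\cdot))\le\frac18$. Any two rows of $P_u^m$ are therefore within $\frac34$. Dobrushin's coefficient is submultiplicative, so any two rows of $P_u^{jm}$ are within $(3/4)^j$. The law of $s_{t+jm}$ is a mixture of these rows. ∎

## 4. Stability: from market paths to Boolean functions

### 4.1 The splice index

For $f:\{\pm1\}^n\to\mathbb R$ and uniform $y$, put
$$\hat f(j)=\mathbb E[y_jf(y)],\qquad L_1(f)=\sum_{j=1}^n|\hat f(j)|.$$

Fix an integer $\ell\ge1$ and an offset $o\in\{0,\ell\}$. Cut $\{1,\dots,T\}$ after each time congruent to $o$ modulo $2\ell$, obtaining intervals $I_1,\dots,I_n$. Given $x^+,x^-\in E^T$ and $y\in\{\pm1\}^n$, let $x^y$ be the path that agrees with $x^{y_j}$ on $I_j$. Define
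$$\kappa_\ell(F)=\sup_{o,\,x^+,\,x^-}L_1\big(y\mapsto F(x^y)\big),\qquad \kappa(F)=\sup_\ell\kappa_\ell(F).$$
These *splice indices* depend on the functional alone.

**Proposition 1 (Splicing bound).** *For every integer $\ell\ge1$ and every $\lambda>0$,*
$$\Delta\le4\sigma\sqrt{\ell\lambda}\,\kappa_\ell(F)+3\sigma\sqrt T\,\big(\beta(\ell)+e^{-\lambda}\big)^{1/4}.$$

*Proof.* We may assume $\sigma>0$. Fix $u$; it suffices to bound $|\mu'(u)|$.

For an offset $o$, let $t_j=o+2\ell j$, for those $j\ge0$ with $t_j<T$. *Window* $j$ is $(t_j,t_j+2\ell]$, and its *head* is $J_j=(t_j,t_j+\ell]\cap[1,T]$. Put
$$H_j=\sum_{t\in J_j}h_t,\qquad T_o=\sum_j|J_j|.$$
The heads for the two offsets partition $\{1,\dots,T\}$. Hence $T_0+T_\ell=T$, and $\mu'(u)$ is the sum over the two offsets of $\mathbb E_u[F\sum_jH_j]$. Fix one offset.

*Step 1: two candidates per window.* Run the chain to time $o$. In window $j$, start two candidates, labelled $+$ and $-$, from the current state $s_{t_j}$. Run them independently for $\ell$ steps. Then run them for $\ell$ more steps under a maximal coupling of their final states. To do this, draw the final states from a maximal coupling and fill in each path from its conditional law given its endpoints. Both operations are measurable on Polish spaces.

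Now draw an independent fair sign $y_j$ and keep candidate $y_j$. The last window may run beyond $T$. Each candidate has the law of the chain started at $s_{t_j}$, so the kept path has the correct law.

*Step 2: symmetrization.* Let $H_j^\pm$ be the head scores of the candidates, and put $D_j=H_j^+-H_j^-$.

Condition on $y_j$ and on everything before window $j$. The two first halves are independent. Given both, the law of the kept second half depends only on the kept first half. The later path depends only on the kept endpoint and fresh randomness. Thus the discarded head score is conditionally independent of $X$, and it has conditional mean zero. Subtracting it gives
$$\mathbb E[FH_j]=\mathbb E[F\,y_jD_j].\tag{3}$$
By Lemma 1, $D_j$ is sub-Gaussian with proxy $2\sigma^2|J_j|$.

Call window $j$ *good* if its two candidates end in the same state and $|D_j|\le v:=2\sigma\sqrt{\ell\lambda}$. Otherwise call it *bad*. This label is determined before $y_j$ is drawn.

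*Step 3: bad windows.* Each candidate's midpoint has the law of $s_{t_j+\ell}$. By the triangle inequality through $\mathrm{Law}_u(s_{t_j+2\ell})$, the final states differ with probability at most $2\beta(\ell)$. With (1), this gives
$$\mathbb P(j\text{ bad})\le\eta:=2\beta(\ell)+2e^{-\lambda}.$$
The terms of $B=\sum_jy_jD_j\mathbf 1\{j\text{ bad}\}$ are martingale differences. By Cauchy–Schwarz and (1),
$$\mathbb EB^2\le\sum_j(\mathbb ED_j^4)^{1/2}\eta^{1/2}\le8\sigma^2T_o\,\eta^{1/2}.$$
Therefore $|\mathbb E[FB]|=|\mathbb E[(F-\frac12)B]|\le\sigma\sqrt{2T_o}\,\eta^{1/4}$.

*Step 4: good windows.* Realize the candidate pair in window $j$ as a measurable function of $s_{t_j}$ and an independent random seed. Fix all the seeds and the initial segment, so that only the signs remain random.

Flipping the sign of a good window does not change the state at its end. It therefore changes no candidate and no label in any window. It follows that the cube of signs is partitioned into subcubes on which all candidates and labels are constant, and whose free coordinates are exactly the good windows.

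On such a subcube, the $D_j$ are constants, and $X=x^y$ for two fixed paths $x^\pm$ that agree outside the good windows. The average of $F\sum_{j\text{ good}}y_jD_j$ over the subcube is thus at most $v\kappa_\ell(F)$ in absolute value. The same bound holds after averaging over subcubes, seeds and the initial segment.

Finally, use (3), add the bounds of Steps 3 and 4, and sum over the offsets. Since $\sqrt{2T_0}+\sqrt{2T_\ell}\le2\sqrt T$, we get
$$|\mu'(u)|\le2v\kappa_\ell(F)+2\sigma\sqrt T\,\eta^{1/4}.$$
The claim follows because $2^{5/4}<3$. ∎

### 4.2 A two-sided theorem for every functional

**Theorem 1 (The splice index governs sensitivity).** *Let $F$ be any functional, and let $T\ge2$ and $\ell\ge1$.*

*(i) In every market with $\beta(\ell)\le T^{-2}$,*
$$\Delta\le\sigma\big(6\sqrt{\ell\log T}\,\kappa_\ell(F)+4\big).$$

*(ii) For every $K$, there are a $K$-bot market and a perturbation with $\sigma>0$ and $\beta(4\ell)=0$ such that*
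$$\Delta\ge\tfrac12\,\sigma\sqrt\ell\,\big(\kappa_\ell(F)-1\big).$$

*Proof.* (i) Take $\lambda=2\log T$ in Proposition 1.

(ii) The inequality is trivial if $\kappa_\ell(F)\le1$, so assume otherwise. Choose an offset and paths $x^\pm$ for which $f(y)=F(x^y)$ has $L_1(f)\ge\kappa_\ell(F)-\frac12$. Since $|\hat f(1)|\le\frac12$,
$$\sum_{j\ge2}|\hat f(j)|\ge\kappa_\ell(F)-1.$$

Let each bot choose $a\in\{\pm1\}$ with logit $\theta a$, regardless of the state. Let $S_j$ be the sum of all actions during $I_j$. Take $y_1$ to be an exogenous fair sign. For $j\ge2$, set
$$y_j=\varsigma_j\operatorname{sign}(S_{j-1}),$$
where $\varsigma_j\in\{\pm1\}$ satisfies $\varsigma_j\hat f(j)=|\hat f(j)|$, and ties are broken by fresh fair coins.

At time $t\in I_j$, the state stores $t$, $y_j$, and the sum of the actions so far in $I_j$. The observable is $x_t^{y_j}$. After time $T$ the state is constant. Each state depends only on the actions and shocks of the last $4\ell$ steps, so $\beta(4\ell)=0$.

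The $y_j$ are independent for every $\theta$ and uniform at $\theta=0$. Every interval but the last has length at least $\ell$. A sum $S$ of $n$ fair signs has $\mathbb ES^4\le3n^2$, so Hölder's inequality gives $\mathbb E|S|\ge\sqrt{n/3}$. Since $\mathbb E_\theta F$ is multilinear in the means of the $y_j$,
$$\frac{d}{d\theta}\mathbb E_\theta F\Big|_{\theta=0}=\sum_{j\ge2}|\hat f(j)|\,\mathbb E_0|S_{j-1}|\ge\sqrt{K\ell/3}\,\big(\kappa_\ell(F)-1\big).$$
Compare $\theta=0$ with a sufficiently small $\theta=\varepsilon$, for which $\sigma=\varepsilon\sqrt K$. ∎

### 4.3 The bound under uniform mixing

Define
$$\Phi(r,N)=r\log\big(1+\sqrt N/r\big).$$
This function increases in both arguments. It has order $r\log(eN/r^2)$ when $r^2\le N$, and order $\sqrt N$ otherwise.

**Theorem 2 (Stability of path functionals).** *Assume (M), and suppose that $\kappa(F)\le r$ for some real $r\ge1$. Then*
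$$\Delta\le C\sigma\sqrt m\;\Phi(r,T/m).$$

*Proof.* Put $N=T/m$. If $N\le r^2$, the claim follows from (2). If $N>r^2$ and $\sigma\sqrt m>\frac14$, it follows from $\Delta\le1$ and $\Phi\ge\log2$.

In the remaining case, let $j=\lceil8\log(eN/r^2)\rceil$, $\ell=jm$ and $\lambda=j$. By Lemma 2,
$$\beta(\ell)+e^{-\lambda}\le2(3/4)^j\le2(r^2/N)^2.$$
Proposition 1 now gives $\Delta\le4\sigma\sqrt m\,r(j+1)$. ∎

**Corollary 2.1 (The input-error budget).** *Assume (D) for every reference population. Suppose the reference logits are $L_0$-Lipschitz in the persona, in the sup norm and uniformly in the state. Suppose the trained logits differ from them by at most $\varepsilon$. If $\kappa(F)\le r$ with $r\ge1$, then replacing the reference policy and persona law $\mathcal P$ by the trained policy and $\widehat{\mathcal P}$ moves the estimand by at most*
$$C\sqrt{K/\alpha}\;\Phi(r,\alpha T)\,\big(\varepsilon+L_0W_2(\mathcal P,\widehat{\mathcal P})\big).$$
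*The Wasserstein distance $W_2$ may be replaced by $\sqrt K\,W_1$.*

*Proof.* Draw the persona pairs $(p_i,\hat p_i)$ i.i.d. from a coupling of the two laws. Apply Theorem 2 conditionally, with $m=\lceil1/\alpha\rceil$ and $e_i\le\varepsilon+L_0\|p_i-\hat p_i\|$. A $W_2$-optimal coupling gives $\mathbb E\sigma\le\sqrt K(\varepsilon+L_0W_2)$. A $W_1$-optimal coupling gives $\mathbb E\sigma\le\sqrt K\varepsilon+KL_0W_1$. ∎

## 5. The splice index of extremal functionals

An *atom of order $r$* is a $[0,1]$-valued Borel function of at most $r$ of the coordinates $x_t$. Atoms have depth $0$. A *nested extremum of depth $d$* is a maximum or minimum of finitely many nested extrema of depth $d-1$. Its *size* is the number of maximum and minimum operations, which we call gates.

For a capped price $x_t\in[0,1]$, the main examples are these.

- The *crash indicator* $\max_t\mathbf 1\{x_t\le c\}$, with $0\le c<1$, has depth $1$ and order $1$.
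- The *maximum drawdown* $\max_{t\le t'}(x_t-x_{t'})_+$ has depth $1$ and order $2$.
- The *duration indicator*
$$U_w=\max_{t\le T-w}\ \min_{1\le i\le w}\mathbf 1\{x_{t+i}<x_t\}$$
records a drawdown lasting at least $w$ steps. It has depth $2$, order $2$ and size at most $T$.

We use Håstad's switching lemma in the form given by O'Donnell (2014, Section 4.4). A *$\rho$-random restriction* leaves each bit free with probability $\rho$ and otherwise fixes it to a fair sign, independently. If $f$ is a DNF or CNF of width at most $r$, then its restriction has decision-tree depth at least $D$ with probability at most $(5\rho r)^D$.

**Lemma 3 (Index bounds).**

1. *A nested extremum of depth $1$ and order $r$ has $\kappa\le r$.*
2. *A nested extremum of depth $d\ge2$, order $r$ and size $R$ has $\kappa\le2r(10D)^{d-1}$, where $D=\lceil\log_2(2RT)\rceil$.*
3. *The $k$th lowest price has $\kappa\le2\sqrt k$.*

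*Proof.* The quantity $L_1$ is a seminorm, is unchanged by $f\mapsto1-f$, and $F=\int_0^1\mathbf 1\{F>z\}\,dz$. It therefore suffices to bound $L_1$ for the Boolean functions $f(y)=\mathbf 1\{F(x^y)>z\}$ or their complements. In parts 1 and 2, thresholding turns maxima into OR gates, minima into AND gates, and atoms into Boolean functions of at most $r$ bits.

(1) By complementation, assume that $f$ is an OR. Write $y^{\oplus j}$ for $y$ with bit $j$ flipped. Then
$$|\hat f(j)|\le\mathbb P\big(f(y)=1,\ f(y^{\oplus j})=0\big).$$
When $f(y)=1$, some atom is true, and only a flip of one of its at most $r$ bits can make $f$ vanish. Summing over $j$ gives $L_1(f)\le r$.

(2) Apply $d-1$ successive random restrictions, the first with parameter $1/(10r)$ and the others with parameter $1/(10D)$. Their composition has parameter $\rho=(10r)^{-1}(10D)^{-(d-2)}$.

An OR or AND of decision trees of depth at most $D$ is a DNF or CNF of width at most $D$. Apply the switching lemma level by level. Outside an event of probability at most $R2^{-D}\le1/(2T)$, every gate below the top becomes a decision tree of depth less than $D$. Part 1 then gives $L_1\le D$ for the restricted function. On the exceptional event we use $L_1\le T$.

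The $j$th degree-one coefficient of the restricted function has expectation $\rho\hat f(j)$. Hence $\rho L_1(f)\le D+1\le2D$.

(3) The complement of $f$ has the form $\mathbf 1\{\sum_jc_j(y_j)\ge k\}$, where $c_j(\pm1)$ counts the prices at most $z$ in $I_j$. Let $n'$ be the number of indices with $c_j(1)\ne c_j(-1)$. The Cauchy–Schwarz and Bessel inequalities give $L_1(f)\le\sqrt{n'\operatorname{Var}f}$.

If $n'\le4k$, this is at most $\sqrt k$. Otherwise, the sum dominates a $\mathrm{Bin}(n',\frac12)$ variable, and Hoeffding's inequality gives $\operatorname{Var}f\le e^{-n'/8}$. Then $L_1(f)\le\sqrt{8/e}<2$. ∎

## 6. Lower bounds: the exact cost of the horizon

For a class of functionals, let $\Lambda$ be the supremum of $\Delta$ over that class, over all $K$-bot markets satisfying (D) with constant $\alpha$, and over all perturbations with $\max_ie_i\le\varepsilon$.

**Theorem 3 (Sharp stability rates).** *Let $K\ge1$, $\varepsilon>0$, $0<\alpha\le\frac12$ and $N:=\alpha T\ge N_0$. Then*
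$$\Lambda\asymp\min\big\{1,\ \varepsilon\sqrt{K/\alpha}\;\Gamma\big\},$$
*with $\Gamma$ as follows.*

| | Functionals | $\Gamma$ |
|---|---|---|
| (a) | crash indicator, or maximum drawdown | $\log N$ |
| (b) | $k$th lowest price, $k\le N/N_0$ | $\sqrt k\,\log(N/k)$ |
| (c) | depth $1$ and order $r$, any $r\ge1$ | $\Phi(r,N)$ |
| (d) | all functionals | $\sqrt N$ |
| (e) | duration indicators $U_w$, $1\le w<T$ | $\log^2T$ |
| (f) | depth $d$, order at most $2$, size at most $T^2$ | $\log^dT$ |

*In (e) and (f) we also assume $T\ge\alpha^{-2}$. The number $N_0$ and the implied constants are absolute, except that in (f) they depend on $d$.*

The upper bounds follow from $\Delta\le1$, inequality (2), Theorem 2 and Lemma 3, with $\sigma\le\varepsilon\sqrt K$ and $m=\lceil1/\alpha\rceil$. All the lower bounds use one construction.

### 6.1 A market that amplifies logit error

Fix an integer $\lambda\ge1$ and a number $\rho\in(0,1]$. Put
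$$m_0=\lfloor1/\alpha\rfloor,\qquad \ell=\lambda m_0,\qquad b=\lambda\sqrt{Km_0/2}.$$
Every bot chooses $a\in\{\pm1\}$ with logit $\theta a$, regardless of the state. In this section, subscripts on $\mathbb P$ and $\mathbb E$ refer to $\theta$.

Each shock has three independent parts: a *reset*, occurring with probability $\alpha$; a coin with success probability $\rho$; and a uniform *label* in a finite cyclic group. Time $t$ is *marked* if all of the following hold:

- a reset occurred at step $t-\ell$, and none occurred in $(t-\ell,t]$;
- the sum $S$ of the $K\ell$ actions in $(t-\ell,t]$ is at least $b$;
- the coin at step $t$ succeeds.

The state stores the time since the last reset, capped at $\ell+1$, and the sum of actions since that reset while this age is at most $\ell$. It also stores whether the present time is marked and, if so, its label. The initial age is $\ell+1$.

A reset sends every state to one fixed state, so (D) holds for every $\theta$. Unless stated otherwise, the price is $0$ at marked times and $1$ elsewhere. Each time $t>\ell$ is marked with probability
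$$q(\theta)=\rho\,\alpha(1-\alpha)^\ell\,\mathbb P_\theta(S\ge b).$$

**Lemma 4 (Amplification).**

1. *By the choice of $\rho$, $q(0)$ can be given any value in $(0,\alpha e^{-5\lambda}]$.*
2. *For $0<v\le\lambda/4$, there is $\theta_*>0$ with $q(\theta_*)=e^vq(0)$ and $\theta_*\le4v/(\lambda\sqrt{K/\alpha})$.*
3. *The number of marks in any time interval has variance at most its mean.*

*Proof.* (1) We have $(1-\alpha)^{m_0}\ge\frac14$. By the Paley–Zygmund inequality and symmetry, a sum of $n$ fair signs is at least $\sqrt{n/2}$ with probability at least $\frac1{24}$. Splitting $S$ into $\lambda$ sums of $Km_0$ signs gives $\mathbb P_0(S\ge b)\ge24^{-\lambda}$. It remains to note that $96<e^5$.

(2) For $\theta>0$, on the event $S\ge b$, the likelihood ratio satisfies
$$e^{\theta S}(\cosh\theta)^{-K\ell}\ge\exp(\theta b-K\ell\theta^2/2).$$
At $\theta=2v/b$, the exponent is $2v-4v^2/\lambda\ge v$. Now use the continuity of $q$ and the bound $b\ge\frac\lambda2\sqrt{K/\alpha}$.

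(3) Marks at distance at most $\ell$ exclude each other. The mark at $t$ depends only on steps $t-\ell,\dots,t$, so marks further apart are independent. All covariances are thus nonpositive. ∎

### 6.2 Proof of the lower bounds

*Step 0: one constant-size change suffices.* In each case we find $F$ and $\theta_*$ with
$$|\mathbb E_{\theta_*}F-\mathbb E_0F|\ge\tfrac14,\qquad 0<\theta_*\le\frac{C}{\Gamma\sqrt{K/\alpha}},\tag{4}$$
where $C$ may depend on $d$ in (f). Split $[0,\theta_*]$ into $\lceil\theta_*/\varepsilon\rceil$ equal intervals. Across one of them, the expectation changes by at least $\frac18\min\{1,\varepsilon/\theta_*\}$. Its endpoints give an admissible reference market and perturbation, which proves the required bound.

*Step 1: counting marks, and cases (a) and (b).* Let $M$ be the number of marks up to time $T$, so that $\mathbb E_\theta M=(T-\ell)q(\theta)$. For $1\le k\le N/N_0$, take $\lambda=\lfloor\frac16\log(N/k)\rfloor$. If $N_0$ is large, then $\lambda\ge240$, $\ell\le T/2$, and
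$$(T-\ell)\alpha e^{-5\lambda}\ge\tfrac k2(N/k)^{1/6}\ge k.$$

Put $z=10/\sqrt k$ and $k'=k+40\sqrt k$. Apply Lemma 4 with $v=2z+\log(k'/k)\le60/\sqrt k$. We can then arrange that
$$\mathbb E_0M=ke^{-z},\qquad \mathbb E_{\theta_*}M=k'e^{z},\qquad \theta_*\le\frac{C}{\sqrt k\,\log(N/k)\sqrt{K/\alpha}}.$$

Suppose a variable has mean $ce^{\pm z}$ and variance at most its mean. By Chebyshev's inequality, it lies at or beyond $c$, as seen from its mean, with probability at most $1/(4c\sinh^2(z/2))\le1/(cz^2)$. Hence
$$\mathbb P_0(M\ge k)\le0.01,\qquad \mathbb P_{\theta_*}(M\le k')\le0.01.\tag{5}$$

The $k$th lowest price equals $\mathbf 1\{M<k\}$, which gives (4) in case (b). Since $x_1=1$, the crash indicator and the maximum drawdown both equal $\mathbf 1\{M\ge1\}$. Taking $k=1$ gives (a).

*Step 2: cases (c) and (d).* Suppose first that $r^2\le N/N_0$. Use Step 1 with $k=r^2$, and take the labels modulo $n_0=10\binom{r^2}{r}$. Let the observable be the whole state. Let $F$ indicate that some $r$ distinct marks have labels summing to zero. This functional has depth $1$ and order $r$.

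Given the marks, the sums over distinct $r$-sets are uniform and pairwise independent, because each of two such sets contains an element outside the other. The number of zero sums therefore has mean $\binom Mr/n_0$ and variance at most its mean.

If $M<r^2$, this mean is at most $0.1$, so $F=1$ with conditional probability at most $0.1$. If $M>r^2+40r$, the mean is at least
$$\tfrac1{10}(1+40/r)^r>4,$$
so $F=0$ with conditional probability at most $\frac14$. By (5), $\mathbb E_0F\le0.11$ and $\mathbb E_{\theta_*}F\ge0.74$. This is (4) with $\Gamma\asymp r\log(N/r^2)$.

For larger $r$, and for (d), use the same functional with order $\lfloor\sqrt{N/N_0}\rfloor$. It gives $\Gamma\asymp\sqrt N$.

*Step 3: case (e).* Reverse the price, so that it is $1$ at marks and $0$ elsewhere. Then $U_w=1$ exactly when some mark at a time $t\le T-w$ is followed by $w$ unmarked steps. Choose
$$\lambda=\Big\lfloor\frac{\log T}{20}\Big\rfloor,\qquad q(0)=T^{-3/4},\qquad v=\frac{24}{\log T},\qquad w=\Big\lfloor T^{3/4}\log\frac{T^{1/4}}{20}\Big\rfloor.$$
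Lemma 4 permits these choices for large $T$, because $\alpha\ge T^{-1/2}$. It gives $\theta_*\le C/(\log^2T\,\sqrt{K/\alpha})$. Also $\ell\le\sqrt T\log T$. All limits below are as $T\to\infty$, uniformly in $K$ and $\alpha$.

After a mark, the chain has the same transition law as from its initial state. The gaps between marks are therefore i.i.d., with the law of the first marked time. Let $\bar G_n$ be the probability that a gap exceeds $n$, and write $q=q(\theta)$. By the exclusion and independence used in Lemma 4(3), $\bar G_n=1$ for $n\le\ell$, and
$$\bar G_{n-1}-\bar G_n=q\,\bar G_{n-\ell-1}\qquad(n>\ell).$$

When $4q\ell\le1$, this implies
$$q\le1-\bar G_n/\bar G_{n-1}\le q(1+4q\ell)\qquad(n>\ell).$$
The first inequality is monotonicity of $\bar G$. The second follows by induction: if all earlier hazards are at most $2q$, then $\bar G_{n-1}\ge(1-2q\ell)\bar G_{n-\ell-1}$.

For both $\theta=0$ and $\theta=\theta_*$, we have $q\ell\to0$ and $q^2\ell w\to0$. Consequently,
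$$\bar G_w=(1+o(1))\,e^{-qw}.$$

At $\theta=0$, Lemma 4(3) shows that, with probability tending to one, at least $n=\lfloor T^{1/4}/4\rfloor$ marks occur by time $T/2$. Since $n\bar G_w\to5$, one of the gaps following the first $n$ marks exceeds $w$ with probability tending to $1-e^{-5}$. As $w\le T/2$,
$$\mathbb E_0U_w\ge1-e^{-5}-o(1).$$

At $\theta=\theta_*$, we have $(q(\theta_*)-q(0))w\to6$. A union bound over the marked time gives
$$\mathbb E_{\theta_*}U_w\le Tq(\theta_*)\bar G_w=20e^{-6}+o(1).$$
This proves (4) in case (e).

*Step 4: case (f).* Let $w=\lceil T^{1/(4d)}\rceil$, and let $\zeta\in(0,1)$ solve $(1-\zeta)^w=\zeta$. As $T\to\infty$,
$$w\zeta\sim\log(1/\zeta)\sim\frac{\log T}{4d}.$$
Take $\lambda=\lfloor\frac15\log(1/\zeta)\rfloor$ and $q(0)=\zeta/\ell$. Lemma 4 permits this because $\zeta\le e^{-5\lambda}$ and $\alpha\ell\ge1$.

Cut time into windows of length $2\ell$, and let $B_i$ indicate a mark in the second half of window $i$. Each $B_i$ depends only on its own window. The $B_i$ are thus i.i.d. Bernoulli variables with mean $\ell q(\theta)$.

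Feed distinct $B_i$ into a tree of NOR gates with $d$ levels. Give the top gate fan-in $\lfloor1/\zeta\rfloor\le w$, and every other gate fan-in $w$. Let $F$ be the output. There are enough windows, since $2\ell w^d\le T$ for large $T$. Each bottom gate is a minimum of prices. By De Morgan's laws, $F$ is a nested extremum of depth $d$, order $1$ and size at most $T$.

If the inputs of a gate of fan-in $w$ have mean $\zeta e^z$, its output has mean $\zeta e^{\chi(z)}$, where
$$\chi(z)=w\log\frac{1-\zeta e^z}{1-\zeta}.$$
We have $\chi(0)=0$ and $\chi'\le-w\zeta/e\le-1$ on $[-1,1]$. Thus $\chi^{-1}$ maps $[-1,1]$ into itself, reverses signs, and contracts by a factor at most $e/(w\zeta)$.

Let $v$ be the result of applying $\chi^{-1}$ to $(-1)^{d-1}$ a total of $d-1$ times. Then $0<v\le(e/(w\zeta))^{d-1}$, and Lemma 4 supplies
$$\theta_*\le\frac{C_d}{\log^dT\,\sqrt{K/\alpha}}.$$
The inputs of the top gate have mean $\zeta$ at $\theta=0$, and mean $\zeta e^{\pm1}$ at $\theta_*$. Hence $\mathbb E_0F\to e^{-1}$, while $\mathbb E_{\theta_*}F$ tends to $e^{-e}$ or $e^{-1/e}$. Both limits differ from $e^{-1}$ by more than $0.3$. This proves (4) and completes the proof of Theorem 3. ∎

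**Remark 1 (Reading the examples).** The parameter $\theta$ can be read as a persona, with $1$-Lipschitz logits. Taking $\mathcal P$ and $\widehat{\mathcal P}$ to be point masses shows that the $W_2$ term of Corollary 2.1 is also sharp. These markets satisfy all of the source's assumptions (A1)–(A4).

The example for (a) with $\alpha=\frac12$ has $\ell\asymp\log T$, $\beta(\ell+1)=0$ and $\kappa\le2$. It shows that the factor $\sqrt{\log T}$ in Theorem 1(i) cannot be removed.

### 6.3 The boundary: weaker measures of policy error

The logarithmic bounds use uniform control of the logits. No fixed moment of the likelihood ratio can replace it.

**Proposition 2 (Moment control gives polynomial growth).** *Let $1\le p<\infty$, $\varepsilon>0$ and $K,T\ge1$. There are a market satisfying (D) with $\alpha=1$ and two state-independent softmax policies with*
$$\sum_a\pi(a)\Big|\frac{\hat\pi(a)}{\pi(a)}-1\Big|^p\le\varepsilon^p$$
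*whose crash probabilities differ by at least $\frac18\min\{1,\varepsilon(KT)^{1/p}\}$.*

*Proof.* Let $q=1/(4KT)$ and $\gamma=\min\{1,\varepsilon(KT)^{1/p}\}$. Each bot sells with probability $q$ under $\pi$ and with probability $q(1+\gamma)$ under $\hat\pi$; otherwise it holds. The state is the price, which is $0$ if some bot sells at that step and $1$ otherwise.

The displayed moment is at most $2q\gamma^p\le\varepsilon^p$. The crash probabilities differ by
$$(1-q)^{KT}-(1-q-q\gamma)^{KT}\ge KTq\gamma\,(1-2q)^{KT}\ge\gamma/8.\qquad∎$$

**Remark 2 (Consequences for behavioral cloning).** With $p=1$, the source's factor $KT$ is optimal for total-variation policy error, even in a market without memory. With $p=2$, the Kullback–Leibler divergence of $\hat\pi$ from $\pi$ is at most $\varepsilon^2$, and the crash error is still of order $\min\{1,\varepsilon\sqrt{KT}\}$. Persona error enters the logits uniformly through the Lipschitz architecture. For cloning error, uniform logit accuracy is an additional requirement.

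## 7. Discussion and open problems

**What the theory establishes.** For a crash probability, the logarithm has two equal sources. Among about $\alpha T$ excursions, the relevant one can last $\log(\alpha T)/\alpha$ steps. Its score can also be $\sqrt{\log(\alpha T)}$ standard deviations large. Each effect contributes a square root of a logarithm. Proposition 1 shows that nothing worse can happen, and Lemma 4 realizes both effects together. Any further growth with the horizon comes from the functional, through its splice index.

**Open problems.**

1. *Realistic books.* We do not know whether a price–time-priority book attains the rates of Theorem 3.
2. *Uncapped prices.* Our drawdown bounds treat the price as an observable of a mixing state. If only returns mix, Theorem 1 still applies, but drawdown must be viewed as a functional of the return path. It then no longer has order $2$, and the sharp dependence on the drift remains to be determined.
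3. *Leading constants.* The best constants in Theorem 3 are not determined here, even for the crash indicator.

## 8. Conclusion

Horizon-uniform stability fails for path suprema, even for softmax policies under a Doeblin condition. With uniform logit error, the exact loss is one logarithm for crashes and drawdown depth, two for drawdown duration, and $d$ for $d$ nested extrema. With total-variation error, the original linear bound is optimal. For any other bounded functional, Theorem 1 reduces the question to estimating its splice index.

## References

Agrawal, R. (2020). Coin theorems and the Fourier expansion. *Chicago Journal of Theoretical Computer Science*.

Ajtai, M. and Ben-Or, M. (1984). A theorem on probabilistic constant depth computations. *STOC*.

Amano, K. (2009). Bounds on the size of small depth circuits for approximating majority. *ICALP*.

Boppana, R. B. (1997). The average sensitivity of bounded-depth circuits. *Information Processing Letters* 63.

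Cohen, G., Ganor, A. and Raz, R. (2014). Two sides of the coin problem. *APPROX/RANDOM*.

Dupuis, P., Katsoulakis, M. A., Pantazis, Y. and Plecháč, P. (2016). Path-space information bounds for uncertainty quantification and sensitivity analysis of stochastic dynamics. *SIAM/ASA Journal on Uncertainty Quantification* 4.

Dupuis, P., Katsoulakis, M. A., Pantazis, Y. and Rey-Bellet, L. (2020). Sensitivity analysis for rare events based on Rényi divergence. *Annals of Applied Probability* 30.

Foster, D. J., Block, A. and Misra, D. (2024). Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*.

Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM* 33.

Håstad, J. (1986). Almost optimal lower bounds for small depth circuits. *STOC*.

Iglehart, D. L. (1972). Extreme values in the GI/G/1 queue. *Annals of Mathematical Statistics* 43.

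Ishbulatov, S. (2026). Reliability and identifiability in Persona-Trained Monte Carlo: Variance decomposition, stability bounds, and the identifiability of heterogeneous news reaction. arXiv:2607.04627.

Johndrow, J. E. and Mattingly, J. C. (2017). Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040.

Koehler, F., Lifshitz, N., Minzer, D. and Mossel, E. (2023). Influences in mixing measures. arXiv:2307.07625.

Mitrophanov, A. Yu. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. *Journal of Applied Probability* 42.

O'Cinneide, C. A. (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

O'Donnell, R. and Wimmer, K. (2007). Approximation by DNF: Examples and counterexamples. *ICALP*.

Rootzén, H. (1988). Maxima and exceedances of stationary Markov chains. *Advances in Applied Probability* 20.

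Rudolf, D. and Schweizer, N. (2018). Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli* 24.

Solan, E. and Vieille, N. (2003). Perturbed Markov chains. *Journal of Applied Probability* 40.

Stockmeyer, L. (1983). The complexity of approximate counting. *STOC*.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability* 22.
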